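# Globally Exponentially Convergent Continuous Observers for State and Lipschitz Time-Varying Velocity Bias on Matrix Lie Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the state and a time-varying velocity bias of an invariant kinematic system on a matrix Lie group, when the state is measured through a known invertible matrix. Given a bound on the Lipschitz constant of the bias, we construct a continuous observer with time-varying gains. Without noise, its bias error and relative state error converge to zero globally and exponentially at a prescribed rate. The state, the velocity and the bias may all be unbounded. Under sufficiently small noise, the bias error has the smallest possible order. We also prove a converse. For biases with a given concave modulus of continuity, a finite-dimensional continuous observer that converges uniformly and is robust to small noise exists if and only if the modulus is Lipschitz.

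## I. Introduction

Let $G\subset\mathbb R^{n\times n}$ be a matrix Lie group with Lie algebra $\mathfrak g$, and let $(g,\xi)\in G\times\mathfrak g$ obey
$$\dot g=g\xi. \tag{1}$$
The task is to recover the state $g$ and a bias $b\in\mathfrak g$ from
$$\xi_{\rm m}=\xi+b,\qquad A=Fg\quad\text{or}\quad A=g^{-1}F,$$
where $F$ is a known invertible matrix. We allow $b$ to vary with time and the measurements to be noisy.

Earlier work on this problem treats a constant bias. Locally exponentially stable observers on Lie groups are given in [1], and global hybrid observers on $\mathrm{SE}(3)$ in [2]. Chang [3] obtained globally exponentially convergent continuous observers by working in $\mathbb R^{n\times n}\times\mathfrak g$. His main theorem assumes that $b$ is constant, that $g$ and $g^{-1}$ are bounded, and that bounds on $\xi$ and $b$ are known. Shanbhag and Chang [4] removed the need to know these bounds. They kept the constant bias and the boundedness of $g$, $g^{-1}$ and $\xi$, and left unbounded velocities as an open problem. Neither design converges when the bias is a ramp (Remark II.5).

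This paper extends the theorems of [3], [4] as follows.

1. The bias may be any function with Lipschitz constant at most a known $L$. No bound on $g$, $g^{-1}$, $\xi$ or $b$ is needed. The convergence rate is prescribed, and the constant in the error estimate is absolute.
2. Under sufficiently small relative noise $N$ in $A$ and effective velocity noise $M$, the same observer has asymptotic bias error $O(\sqrt{LN}+M)$. It does not use $N$ or $M$, and no estimator has a smaller order.
3. The Lipschitz condition cannot be replaced by any weaker modulus of continuity, if the observer is to be finite-dimensional, continuous and robustly convergent in the sense of Section II-C. This holds even if arbitrarily slow convergence is accepted.

The design borrows several ideas. The ambient state space and the innovation $A^{-1}(A-\bar A)$ come from [3]. The square-root gain and the order $\sqrt{LN}$ come from Levant's differentiator for scalar signals [5]; see [6] for a vector version, [7] for a Lyapunov analysis with noise, and [8] for optimal scalar constants. We smooth that gain with a shrinking boundary layer, a familiar device in robust control. Large errors are handled by dynamic scaling [9], which was applied to attitude estimation in [10].

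To our knowledge, the converse in item 3 has not appeared even for scalar signals. Hölder disturbances have been treated with fractional-order operators [11], but these are infinite-dimensional.

Section II presents the observers and the two optimality results. Section III specializes to $\mathrm{SE}(3)$, and Section IV concludes. The longer proofs are in the Appendix.

## II. Main Results

Throughout, $\dim G\ge1$. We write $\langle X,Y\rangle=\operatorname{tr}(X^TY)$ and $[X,Y]=XY-YX$. The Frobenius norm is $\|\cdot\|$, and $\pi_{\mathfrak g}$ is the orthogonal projection onto $\mathfrak g$. The velocity $\xi$ is only assumed locally integrable, and differential equations are understood in the sense of Carathéodory.

### A. Observer I

**Assumption II.1.** The available signals are
$$A=Fg(I+\nu),\qquad \xi_{\rm m}=\xi+b+d, \tag{2}$$
where $F$ is constant, known and invertible. The noises $\nu(t)\in\mathbb R^{n\times n}$ and $d(t)\in\mathfrak g$ are measurable, and for some unknown $N<1$ and $M$,
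$$\|\nu\|\le N,\qquad \|[\nu,\xi]+(I+\nu)d\|\le M. \tag{3}$$

Exact measurements correspond to $N=M=0$, and then (3) places no restriction on the motion. If $\|\xi\|\le B_\xi$ and $\|d\|\le B_d$, one may take $M=2NB_\xi+2B_d$.

**Assumption II.2.** The bias $b:[0,\infty)\to\mathfrak g$ is Lipschitz with constant $\ell\le L$, where $L>0$ is known.

Choose a rate $a\ge\sqrt L$. The observer state is $(\bar A,\bar b,r)\in\mathbb R^{n\times n}\times\mathfrak g\times[1,\infty)$. Put
$$\lambda=1000a,\qquad \epsilon(t)=La^{-2}e^{-2at},\qquad Y=A^{-1}\bar A-I,$$
$$\sigma=\max\Big\{\|Y\|-\frac1{200},\,0\Big\},\qquad \kappa=r\Big(\lambda+32\sqrt{\frac{L}{r\|Y\|+\epsilon}}\Big).$$
The observer is
$$\dot{\bar A}=A(\xi_{\rm m}-\bar b)A^{-1}\bar A+\Big(\kappa+\frac{\dot r}{r}\Big)(A-\bar A), \tag{4a}$$
$$\dot{\bar b}=-\frac{\kappa^2}{16}\,\pi_{\mathfrak g}\big(A^{-1}(A-\bar A)\big), \tag{4b}$$
$$\dot r=\lambda r^3\sigma-a(r-1), \tag{4c}$$
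where $\dot r$ in (4a) stands for the right side of (4c). The vector field is continuous in all its arguments and locally Lipschitz in the state. The estimate of $g$ is $\bar g=F^{-1}\bar A$.

**Theorem II.3.** *Let*
$$X=g^{-1}\bar g-I,\qquad e_b=b-\bar b,\qquad \mathcal E=\|e_b\|+ar\|X\|+a(r-1).$$
*There are absolute constants $C,N_0>0$ with the following property. Under Assumptions II.1 and II.2 with $N\le N_0$, for every $a\ge\sqrt L$ and every initial state, the solution of (4) exists for all $t\ge0$ and satisfies*
$$\mathcal E(t)\le C\Big(\mathcal E(0)+\frac{\ell}{a}\Big)e^{-at}+C\big(\sqrt{LN}+aN+M\big). \tag{5}$$

*Proof.* The proof is given in the Appendix. ∎

The constants do not depend on $n$, $G$, $F$ or the trajectory. In the error variables of [3], [4], the theorem reads as follows.

**Corollary II.4.** *Suppose in addition that $N=M=0$, that $r(0)=1$, and that $g$ and $g^{-1}$ are bounded. Let $E_A=A-\bar A$. Then*
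$$\|E_A(t)\|+\|e_b(t)\|\le C'\big(\|E_A(0)\|+\|e_b(0)\|+\ell\big)e^{-at},$$
*where $C'$ depends only on $a$, $F$ and the bounds on $g$ and $g^{-1}$.*

*Proof.* Combine (5) with $E_A=-FgX$ and $r\ge1$. ∎

For a constant bias we have $\ell=0$. This gives the estimate in the main theorem of [3], for the observer (4), at any prescribed rate and with no condition on $\xi$.

**Remark II.5.** Take $F=g=I$ and $b(t)=tE$ with $0\ne E\in\mathfrak g$. For the observers of [3], [4], with any gains, $E_A\to0$ forces $\dot{\bar b}\to0$. Then $\dot e_b\to E$, so the two errors cannot both tend to zero.

**Remark II.6.** The observer (4) has one more state than those of [3], [4]. Its gain at zero residual grows without bound as $t\to\infty$, but (5) shows that the noise bound does not deteriorate with time. The numerical gains were chosen to keep the proof short, and the resulting $C$ and $N_0$ are very conservative.

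### B. Observer II

Landmarks and vectors measured in the body frame give the second form of output.

**Corollary II.7.** *Replace the first equation of (2) by $A=(I+\nu)^{-1}g^{-1}F$. Drive (4) with $A^{-1}$ in place of $A$, and set $\bar g=F\bar A$. Then Theorem II.3 remains valid.*

*Proof.* The signal $A^{-1}=F^{-1}g(I+\nu)$ has the form (2). ∎

A known time-varying invertible $F(t)$ can be multiplied out of either measurement beforehand, so $\dot F$ is not needed.

### C. Optimality

We first show that the noise term in (5) has the right order, by the usual two-trajectory argument for differentiators [5], [8].

**Theorem II.8.** *Let $L>0$, $0<N<1$ and $M\ge0$. For any rule that assigns an estimate $\hat b(\cdot)$ to the signals $(A,\xi_{\rm m})$, some trajectory satisfying Assumptions II.1 and II.2 has*
$$\limsup_{t\to\infty}\|b(t)-\hat b(t)\|\ge\sqrt{LN/2}+M/2 .$$

*Proof.* Take $E\in\mathfrak g$ with $\|E\|=1$, and let $\theta(t)=\frac N2\sin(\sqrt{2L/N}\,t)$. For each choice of sign, put
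$$g=\exp(\pm\theta E),\quad \nu=g^{-1}-I,\quad d=\pm\tfrac M2E,\quad b=\mp\big(\dot\theta+\tfrac M2\big)E.$$
Then $\|\nu\|\le e^{N/2}-1\le N$, $[\nu,\xi]=0$ and $\|\dot b\|\le L$, so the assumptions hold. Both trajectories give $A=F$ and $\xi_{\rm m}=0$. Once in every period, their biases are $2\sqrt{LN/2}+M$ apart. ∎

Hence (4) is optimal up to an absolute factor whenever $N\le\min\{N_0,L/a^2\}$.

Next we ask whether rougher biases can be handled. A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. A function $b$ *has modulus* $\omega$ if $\|b(t)-b(s)\|\le\omega(|t-s|)$ for all $s,t$.

A *finite-dimensional continuous observer* is a system
$$\dot z=f(t,z,A,\xi_{\rm m}),\qquad \hat b=\psi(t,z,A,\xi_{\rm m}),\qquad z(0)=z_0\in\mathbb R^m, \tag{6}$$
where $f$ and $\psi$ are continuous for invertible $A$, and $f$ is locally Lipschitz in $z$.

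We call (6) *robustly convergent for* $\omega$ if, for every $\eta>0$, there are $N(\eta)\in(0,1)$ and $T(\eta)$ with the following property. Along every trajectory of (1)–(2) in which $b$ has modulus $\omega$ and
$$g(0)=I,\quad \|\xi\|\le1,\quad \|b\|\le1,\quad d=0,\quad \|\nu\|\le N(\eta),$$
the solution of (6) exists for all time, and $\|b(t)-\hat b(t)\|\le\eta$ for $t\ge T(\eta)$.

This is much weaker than (5). It concerns only normalized trajectories, and it prescribes neither a convergence rate nor a noise gain.

**Theorem II.9.** *A finite-dimensional continuous observer that is robustly convergent for $\omega$ exists if and only if*
$$\lim_{h\downarrow0}\omega(h)/h<\infty.$$
*When this holds, (4) is such an observer.*

*Proof.* The proof is given in the Appendix. ∎

In particular, no such observer exists for a Hölder class of exponent less than one.

**Remark II.10.** Both robustness and finite dimension matter in Theorem II.9. Take $G=(0,\infty)$, $F=1$, $d=0$ and $y=\int_0^t\xi_{\rm m}-\log A$.

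Without noise, the filter $\hat b=(1+t)(y-z)$, $\dot z=\hat b+(y-z)/(1+t)$ obeys $\dot{\hat b}=(1+t)(b-\hat b)$. It therefore converges for every modulus.

With noise $N\le1/2$, the integrals over $[t-h,t]$ of two biases consistent with the same data differ by at most $8N$. Their values at $t$ then differ by at most $8N/h+2\omega(h)$. So an estimator that stores the whole past and returns any consistent bias is robustly convergent.

## III. Example: Application to SE(3)

Write
$$g=\begin{bmatrix}R&x\\0&1\end{bmatrix},\qquad b=\begin{bmatrix}[b_\Omega]_\times&b_v\\0&0\end{bmatrix},$$
where $[\cdot]_\times$ is the cross-product matrix. Let the columns of $S$ be known landmarks and directions in homogeneous coordinates, with $\operatorname{rank}S=4$. As in [3], the body-frame measurements $g^{-1}S$ give $A=g^{-1}F$ with $F=SS^T$, so Corollary II.7 applies. Assumption II.2 becomes
$$2|\dot b_\Omega|^2+|\dot b_v|^2\le\ell^2\le L^2 .$$

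Suppose the measurements are exact, $r(0)=1$, and the last row of $\bar g(0)$ is $(0,0,0,1)$. The error equation is $\dot X=e_b(I+X)-(\kappa+\dot r/r)X$, so the last row of $X$ stays zero. Consequently $\|\bar g-g\|=\|gX\|=\|X\|$, and
$$a\|\bar g(t)-g(t)\|+\|e_b(t)\|\le C\Big(a\|\bar g(0)-g(0)\|+\|e_b(0)\|+\frac\ell a\Big)e^{-at}.$$

Thus the absolute pose error converges along every motion. For instance, the body may accelerate and spin up indefinitely while the gyro bias follows a ramp and the velocity bias follows a triangular wave.

## IV. Conclusion

With a known bound on the drift rate of the bias, a continuous observer achieves global exponential convergence on any matrix Lie group, without boundedness assumptions on the trajectory. Its accuracy under small noise has optimal order. Among classes of biases defined by a concave modulus of continuity, the Lipschitz classes are exactly those that admit a robustly convergent finite-dimensional continuous observer. Finding less conservative gains remains open.

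## Appendix

### Proof of Theorem II.3

We take $N_0\le10^{-3}$ and reduce it below. The letter $C$ denotes absolute constants. We work on the maximal interval of existence, where (4c) keeps $r\ge1$. Differential relations hold almost everywhere. Put
$$\rho=aN+\sqrt{LN}\le2a\sqrt N.$$

**Step 1: the gain function.** For $s\ge0$ and $x\in\mathbb R^{n\times n}$, define
$$k(s)=\lambda+32\sqrt{L/(s+\epsilon)},\qquad \varphi(s)=sk(s),\qquad \phi(x)=k(\|x\|)x,$$
with the dependence on $t$ suppressed. Differentiation gives
$$\max\{\lambda,k/2\}\le\varphi'\le k,\qquad 0\le\partial_tk\le ak. \tag{7}$$
Since $k$ is decreasing, $\varphi$ is subadditive. Since $(k\varphi)'=k(2\varphi'-k)$, the product $k\varphi$ is nondecreasing.

The map $\phi$ is a $C^1$ diffeomorphism. Its derivative $J(x)$ is self-adjoint, with eigenvalue $\varphi'(\|x\|)$ along $x$ and $k(\|x\|)$ on the orthogonal complement. We need three inequalities, valid for all matrices $x,y,p$.

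The first is
$$\langle x-p,\phi(x)-\phi(p)\rangle\ge0.9\,\|x-p\|\,\|\phi(x)-\phi(p)\|. \tag{8}$$
To prove it, write $\phi(x)-\phi(p)=\bar JS$, where $S=x-p$ and $\bar J$ is the average of $J$ over the segment. The spectrum of $\bar J$ lies in $[\bar k/2,\bar k]$, where $\bar k$ is the average of $k$. Hence
$$\tfrac32\bar k\langle S,\bar JS\rangle\ge\|\bar JS\|^2+\tfrac12\bar k^2\|S\|^2\ge\sqrt2\,\bar k\|S\|\|\bar JS\|,$$
and $2\sqrt2/3>0.9$.

The second is
$$\|\phi(y)-\phi(x)\|\le\lambda\|y-x\|+128\sqrt{L\|y-x\|}. \tag{9}$$
It follows by integrating the bound $k(s)\le\lambda+32\sqrt{L/s}$ along the segment. Indeed, a point at distance $s$ from the point of the segment nearest the origin has norm at least $s$.

The third is
$$\Big\|\frac{k(\|y\|)}{k(\|p\|)}\phi(y)-\phi(p)\Big\|\le2\|\phi(y)-\phi(p)\|. \tag{10}$$
The first matrix on the left is a positive multiple of $\phi(y)$. By the monotonicity of $k$ and $k\varphi$, its norm lies between $\|\phi(y)\|$ and $\|\phi(p)\|$. It is therefore within $\|\phi(y)-\phi(p)\|$ of $\phi(y)$, which proves (10).

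**Step 2: the error equations.** Set
$$x=rX,\quad y=rY,\quad p=\phi^{-1}(e_b),\quad w=\phi(y)-e_b,$$
and let $D=I+\nu$ and $\delta=[\nu,\xi]+Dd$. Then $\kappa Y=\phi(y)$, $I+X=D(I+Y)$ and $DY=X-\nu$. From (1) and (4a),
$$\dot X=-\xi D(I+Y)+D\big[(\xi+e_b+d)(I+Y)-\phi(y)-(\dot r/r)Y\big].$$
Therefore
$$\dot x=r\big[-Dw+De_bY+\delta(I+Y)\big]+\dot r\,\nu. \tag{11}$$

From (4b),
$$J(p)\dot p+\partial_tk(\|p\|)\,p=\dot e_b=\dot b-\tfrac r{16}k(\|y\|)\,\pi_{\mathfrak g}\phi(y).$$
By (10) and $\pi_{\mathfrak g}e_b=e_b$, we have $k(\|y\|)\pi_{\mathfrak g}\phi(y)=k(\|p\|)(e_b+w_1)$ with $\|w_1\|\le2\|w\|$. Since $e_b=k(\|p\|)p$ is radial, (7) gives
$$\dot p=-\gamma p+p_1,\qquad \gamma\ge\frac r{16}k(\|p\|),\qquad \|p_1\|\le\frac r4\|w\|+\frac{2\ell}{k(\|p\|)}, \tag{12}$$
for some scalar $\gamma$ and matrix $p_1$.

**Step 3: a Lyapunov inequality.** Let
$$V=2\|p\|+\|x-p\|,\qquad P=\|e_b\|+\|\phi(x)\|,\qquad \zeta=\|\phi(y)-\phi(x)\|.$$
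Then $\|p\|+\|x\|\le V\le3\|p\|+\|x\|$, so $\varphi(V)\le3P$.

Let $u$ be the unit matrix in the direction of $x-p$, with $u=0$ if $x=p$. By (12),
$$\dot V\le-\gamma\|p\|+3\|p_1\|+\langle u,\dot x\rangle .$$
Put $w_0=\phi(x)-e_b$. Then $\|w-w_0\|=\zeta$, and $\langle u,w_0\rangle\ge0.9\|w_0\|$ by (8). After substituting (11) and (12), the terms involving $w$ total at most
$$r\big[(0.75+N-0.9)\|w_0\|+2\zeta\big]\le-\tfrac r{32}\|w_0\|+2r\zeta.$$
Also $\gamma\|p\|\ge r\|e_b\|/16$ and $P\le2\|e_b\|+\|w_0\|$. Thus
$$\dot V\le-\frac r{32}P+2r\zeta+\frac{6\ell}{k(\|p\|)}+rM+r\big(1.001\|e_b\|+M\big)\|Y\|+N|\dot r|. \tag{13}$$

We bound the remaining terms in turn.

- We have $y-x=-D^{-1}(r\nu+\nu x)$, so $\|y-x\|\le2N(r+\|x\|)$. Since $r+\|x\|\ge1$ and $a\|x\|\le P$, (9) gives
$$\zeta\le C\rho\,(r+\|x\|)\le C(r\rho+\sqrt N P).$$
- From $1/k(s)\le\sqrt{s+\epsilon}/(32\sqrt L)$ and $\sqrt{s+\epsilon}\le\varphi(s)/(32\sqrt L)+\sqrt\epsilon$, we get
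$$\frac{\ell}{k(\|p\|)}\le\frac{\|e_b\|}{1024}+\frac{\ell}{32a}e^{-at}.$$
- By definition, $\|Y\|\le1/200+\sigma$.
- By (4c), $N(|\dot r|-\dot r)\le2Na(r-1)\le2r\rho$.

Define
$$U=V-Nr,\qquad \Theta=r\rho+M+(\ell/a)e^{-at}.$$
Since $\frac1{32}-\frac6{1024}-\frac{1.001}{200}>\frac1{50}$, we can take $N_0$ small enough that (13) yields
$$\dot U\le-\frac r{50}P+C_0r\Theta+r\sigma\big(1.001\|e_b\|+M\big) \tag{14}$$
with an absolute constant $C_0\ge4$.

**Step 4: the scaling.** Let
$$W=\varphi(\max\{U,0\}),\qquad Z=e^{4/r}W.$$
If $\sigma>0$, then $\|X\|\ge(1-N)/200-N$, so $U\ge r(\|X\|-N)\ge r/400$. Using $\sqrt L\le a$, we obtain
$$\sigma>0\quad\Longrightarrow\quad W>ar\ \text{ and }\ \varphi'(U)\le2\lambda. \tag{15}$$

Suppose that $W>300C_0\Theta$. Since $\varphi(Nr)\le1000r\rho$, we have $U>Nr$, and hence $\|p\|\le V/2\le U$. It follows that $\|e_b\|\le W$. Also $M\le W/2$ and $W\le3P$. So (14) gives
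$$\dot U\le-rW/300+2r\sigma W.$$
By (7) and (15),
$$\dot W=\varphi'(U)\dot U+\partial_tk(U)\,U\le\big(-\lambda/300+a+4\lambda r\sigma\big)W.$$
On the other hand, (4c) gives
$$\frac{d}{dt}\frac4r=-4\lambda r\sigma+\frac{4a(r-1)}{r^2}\le-4\lambda r\sigma+a.$$
The terms in $\sigma$ cancel in $\dot Z$. Since $\lambda=1000a$,
$$W>300C_0\Theta\quad\Longrightarrow\quad\dot Z\le-aZ. \tag{16}$$

**Step 5: conclusion.** Let
$$Q=\max\{Z,\,a(r-1)\},\qquad \Theta_0=\rho+M+(\ell/a)e^{-at}.$$
Put $C_1=600e^4C_0$, and reduce $N_0$ so that $2C_1\sqrt{N_0}\le1$. Since $r\le1+Q/a$, we have $r\rho\le\rho+2\sqrt NQ$.

We claim that $\dot Q\le-aQ$ almost everywhere on the set where $Q>C_1\Theta_0$. Where $Q=a(r-1)$, (15) forces $\sigma=0$, and the claim follows from (4c). Where $Q=Z$,
$$300C_0\Theta\le\tfrac12e^{-4}C_1\big(\Theta_0+2\sqrt NQ\big)<e^{-4}Q\le W,$$
and the claim follows from (16).

Because $e^{at}\Theta_0(t)$ is nondecreasing, the claim gives
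$$Q(t)\le\max\{Q(0)e^{-at},\,C_1\Theta_0(t)\}.$$
At $t=0$ we have $k\le1032a$, so subadditivity of $\varphi$ gives $Q(0)\le C\mathcal E(0)$. At every time,
$$\|e_b\|+a\|x\|\le2\varphi(V)\le2W+2\varphi(Nr)\le C(Q+\rho).$$
Hence $\mathcal E\le C(Q+\rho)$, which proves (5) on the interval of existence. This bounds $r$, $\bar b$ and $\bar A=Fg(I+X)$ on bounded time intervals, so the solution exists for all $t\ge0$. ∎

### Proof of Theorem II.9

The limit exists in $[0,\infty]$ by concavity. If it is finite, then $\omega(h)\le Lh$ for some $L>0$. Start (4) at $(F,0,1)$, extending its vector field to all real $r$ by using $\max\{r,1\}$. Then (5) applies with $\mathcal E(0)\le1$ and $M=2N$, and gives robust convergence.

Now suppose that $\omega(h)/h\to\infty$ as $h\downarrow0$, and that (6) is robustly convergent. The idea is that many small admissible steps can add up to a change so fast that the observer must treat it as noise. Detecting this uses a dimension of the state at each of arbitrarily many scales. We count these dimensions with differential forms. The notation below is independent of the previous proof.

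**Step 1: reduction to scalar signals.** Fix $E\in\mathfrak g$ with $\|E\|=1$. Let $u$ and $\beta$ be $[0,1]$-valued functions, with $u$ measurable and $\beta$ of modulus $\omega$. The trajectory
$$g(t)=\exp\Big(E\int_0^t(u-\beta)\Big),\qquad b=\beta E,\qquad \nu=g^{-1}-I,\qquad d=0$$
produces $A=F$ and $\xi_{\rm m}=uE$. So the observer state depends on $u$ alone.

Put $\mu(\eta)=N(\eta)/2$. If $t\ge T(\eta)$ and $\int_0^t|u-\beta|\le\mu(\eta)$, then
$$\big|\langle E,\psi(t,z(t),F,0)\rangle-\beta(t)\big|\le\eta .$$
To see this, continue both signals after $t$ by the constant $\beta(t)$, and set $u=0$ at the single instant $t$. This does not affect $z(t)$, and $\|\nu\|\le e^{\mu(\eta)}-1\le N(\eta)$ at all times.

**Step 2: smooth models.** Fix a dyadic rational $S_*\in(0,\mu(1)]$, and let $q$ be a large integer. Use $u=\beta=0$ up to the time $\max_{0\le i\le q}T(2^{-i})$. Take that time as the new origin, and call the state there $z_*$.

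Divide $[0,S_*]$ into cells of length $2^{-q}$. An *input* on an interval between grid points is a $[0,1]$-valued function that is affine on each cell, with jumps allowed. Comparison with $\beta=0$ shows that the solution from $z_*$ exists for every input.

By continuous dependence, the reachable set at each grid time is compact. The transition across a cell is a continuous function of the reachable state and the two end values of the input. Extend these finitely many transition maps continuously to all states. Then approximate them, and the output maps, by polynomials on large compact sets. By uniform continuity, we can do this so that every output reachable from $z_*$ changes by at most $2^{-q}$.

We call the result the *$q$-model*. It consists of smooth outputs $\psi_t:\mathbb R^m\to\mathbb R$ and transitions $\Phi_u:\mathbb R^m\to\mathbb R^m$. The transitions are jointly smooth in input and state, and they compose under concatenation of inputs. For $\eta\in\{1,2^{-1},\dots,2^{-q}\}$, a grid time $t$, an input $u$ on $[0,t]$, and $\beta:[0,t]\to[0,1]$ of modulus $\omega$ with $\beta(0)=0$,
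$$\int_0^t|u-\beta|\le\mu(\eta)\quad\Longrightarrow\quad|\psi_t(\Phi_u(z_*))-\beta(t)|\le2\eta. \tag{17}$$

**Step 3: strategies.** We consider linear operators on the smooth differential forms on $\mathbb R^m$, and write $\mathbf d$ for the exterior derivative. Let $\mathcal U$ be a convex set of inputs on an interval. An operator $R$ is *carried by* $\mathcal U$ if $(R\alpha)(z)=0$ whenever $\alpha$ vanishes at all the points $\Phi_u(z)$, $u\in\mathcal U$.

A *strategy in* $\mathcal U$ is a degree-preserving operator $R$, carried by $\mathcal U$, such that
$$R-\Phi_u^*=\mathbf dH+H\mathbf d$$
for some $u\in\mathcal U$ and some operator $H$ of degree $-1$ carried by $\mathcal U$. When $\mathcal U$ is not mentioned, it is the set of all inputs on the interval. Strategies have three properties.

(a) A strategy commutes with $\mathbf d$, and $R1=1$. Both facts are immediate from the definition.

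(b) Any two strategies in $\mathcal U$ differ by $\mathbf dH+H\mathbf d$, with $H$ of degree $-1$ and carried by $\mathcal U$. It suffices to check this for two pullbacks $\Phi_u^*$ and $\Phi_{u'}^*$. Put $\Psi(x,z)=\Phi_{(1-x)u+xu'}(z)$ and
$$H\alpha=\int_0^1\iota_{\partial_x}\Psi^*\alpha\,dx.$$
The homotopy formula [12, Ch. 17] states that $\Phi_{u'}^*-\Phi_u^*=\mathbf dH+H\mathbf d$. By convexity, $H$ is carried by $\mathcal U$.

(c) If $R$ and $R'$ are strategies in $\mathcal U$ and $\mathcal U'$ on consecutive intervals, then $RR'$ is a strategy in the set of concatenated inputs. Indeed,
$$RR'-\Phi_u^*\Phi_{u'}^*=\mathbf dH''+H''\mathbf d,\qquad H''=HR'+\Phi_u^*H'.$$

**Step 4: the inductive statement.** Put $\omega_0=\omega/(m+1)$. Let $\mathcal Z_j(s,c,\tau)$ be the set of states $\Phi_u(z_*)$, where $u$ is an input on $[0,s]$ for which some $\beta:[0,s]\to[0,1]$ of modulus $j\omega_0$ satisfies
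$$\beta(0)=0,\qquad \beta(s)=c,\qquad \int_0^s|u-\beta|\le\tau .$$

*Claim $(j)$. For every dyadic rational $S\in(0,S_*]$ and every $\Delta\in(0,1]$, there is $\tau>0$ such that the following holds in the $q$-model for all sufficiently large $q$. For each grid time $s\le S_*-S$ and each $c\in[0,1-\Delta]$, there is a strategy $R$ on $[s,s+S]$ such that $R\alpha$ vanishes at every point of $\mathcal Z_j(s,c,\tau)$ whenever $\deg\alpha\ge j$.*

Claim $(m+1)$ holds because forms of degree greater than $m$ are zero. Claim $(0)$ is false: since $z_*\in\mathcal Z_0(0,0,\tau)$, it would give $(R1)(z_*)=0$, contrary to (a). To reach a contradiction, it remains to deduce Claim $(j)$ from Claim $(j+1)$ for $0\le j\le m$.

**Step 5: choice of scales.** Given $S$ and $\Delta$, choose a power of two $\eta$ with
$$8\eta\le\tfrac12\min\{\Delta,\omega_0(S/2)\}.$$
Then choose a dyadic rational $h>0$ and an integer $K\ge1$ with
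$$8\eta/K\le\tfrac12\omega_0(h),\qquad 2Kh\le\tfrac12\min\{S,\mu(\eta)\}. \tag{18}$$
This is possible with $K=\lceil16\eta/\omega_0(h)\rceil$ and $h$ small, because $h/\omega_0(h)\to0$. This is where the failure of the Lipschitz condition enters.

Set $S_K=h$ and work backwards through $i=K,\dots,1$. Let $\tau_i$ be given by Claim $(j+1)$ for the pair $(S_i,\Delta/2)$. If $i\ge2$, choose a positive dyadic rational $S_{i-1}\le\min\{h,\tau_i/2\}$. Finally set
$$\tau=\tfrac12\min\{\mu(\eta),\tau_1,\dots,\tau_K\}.$$
None of these numbers depends on $q$. Take $q$ so large that $2^{-q}\le\eta$, that all the lengths are multiples of $2^{-q}$, and that the $K$ instances of Claim $(j+1)$ apply.

Given $s$ and $c$, define
$$t_K=s+S,\qquad s_i=t_i-S_i,\qquad t_{i-1}=s_i-h\qquad(1\le i\le K),$$
and put $s_0=t_0$. Then $t_K-t_0\le2Kh$ and $t_0-s\ge S/2$. Define the levels $c_i=c+8\eta i/K\le1-\Delta/2$.

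For $i\ge1$, let $R_i$ be the strategy on $[s_i,t_i]$ that Claim $(j+1)$ provides at level $c_i$. Let $R_0$ be the identity.

Let $\gamma_i$ rise affinely from $c$ to $c_i$ on $[s,t_0]$ and stay constant afterwards. For $i\ge1$, let $\tilde\gamma_i$ equal $\gamma_{i-1}$ up to $t_{i-1}$ and then rise affinely to $c_i$ on $[t_{i-1},s_i]$. Each of these functions consists of at most two ramps. By concavity, the choice of $\eta$ and (18), each ramp has modulus $\omega_0/2$. Hence $\gamma_i$, $\tilde\gamma_i$ and their convex combinations have modulus $\omega_0$.

**Step 6: a homotopy from a fast rise to a slow rise.** Let $P_i$ be the pullback for the input $\gamma_i$ on $[s,s_i]$. Let $\Gamma_i$ be the pullback for $\tilde\gamma_i$ on $[t_{i-1},s_i]$. For $0\le i\le K$, put
$$B_i=R_i\Gamma_{i+1}R_{i+1}\cdots\Gamma_KR_K,\qquad W_i=P_iB_i .$$
By (c), each $W_i$ is a strategy on $[s,s+S]$.

For $i\ge1$, let $\mathcal U_i$ be the convex set of inputs on $[s,s_i]$ that agree, outside $[s_{i-1},t_{i-1}]$, with a convex combination of $\gamma_i$ and $\tilde\gamma_i$. Both $P_i$ and $P_{i-1}R_{i-1}\Gamma_i$ are strategies in $\mathcal U_i$. By (b),
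$$P_i-P_{i-1}R_{i-1}\Gamma_i=\mathbf dH_i+H_i\mathbf d$$
with $H_i$ carried by $\mathcal U_i$. Multiplying on the right by $B_i$ and summing gives
$$W_K-W_0=\mathbf dH+H\mathbf d,\qquad H=\sum_{i=1}^KH_iB_i. \tag{19}$$

Let $z\in\mathcal Z_j(s,c,\tau)$, with associated function $\beta$, and let $u\in\mathcal U_i$. Continue $\beta$ by the convex combination associated with $u$. The result has modulus $(j+1)\omega_0$ and ends at $c_i$. Its $L^1$ distance from the concatenated input is at most $\tau+(t_{i-1}-s_{i-1})\le\tau_i$. Therefore
$$\Phi_u(z)\in\mathcal Z_{j+1}(s_i,c_i,\tau_i).$$
If $\deg\alpha\ge j+1$, then $B_i\alpha$ vanishes on this set, because the leftmost factor of $B_i$ is $R_i$. Since $H_i$ is carried by $\mathcal U_i$, we conclude that
$$(H\alpha)(z)=0\qquad\text{for }z\in\mathcal Z_j(s,c,\tau),\ \deg\alpha\ge j+1. \tag{20}$$

**Step 7: lowering the degree.** For $i\in\{0,K\}$, the operator $W_i$ is carried by the inputs that equal $\gamma_i$ on $[s,t_0]$. Let $u$ be such an input, let $z\in\mathcal Z_j(s,c,\tau)$, and continue the associated $\beta$ by $\gamma_i$. The result has modulus $(j+1)\omega_0\le\omega$. Its $L^1$ distance from the concatenated input is at most $\tau+2Kh\le\mu(\eta)$. By (17),
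$$|\psi_{t_K}(\Phi_u(z))-c_i|\le2\eta .$$

Choose a smooth function $\chi$ on $\mathbb R^m$ that equals $0$ where $\psi_{t_K}\le c+2\eta$ and equals $1$ where $\psi_{t_K}\ge c+6\eta$. Since $c_0=c$ and $c_K=c+8\eta$, every form $\alpha$ satisfies
$$W_0(\chi\alpha)=W_K((1-\chi)\alpha)=0\qquad\text{on }\mathcal Z_j(s,c,\tau). \tag{21}$$

Now define
$$R\alpha=H(\mathbf d\chi\wedge\alpha)+W_0(\chi\alpha)+W_K((1-\chi)\alpha),\qquad \tilde H\alpha=H(\chi\alpha).$$
Both operators are carried by the set of all inputs on $[s,s+S]$, and $R$ preserves degree. Applying (19) to $\chi\alpha$ gives
$$R=W_K-(\mathbf d\tilde H+\tilde H\mathbf d),$$
so $R$ is a strategy. By (20) and (21), $R\alpha$ vanishes on $\mathcal Z_j(s,c,\tau)$ whenever $\deg\alpha\ge j$. This proves Claim $(j)$ and completes the proof. ∎
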